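# Sharp Dimension Thresholds for MDL with Estimated Covariance in Gaussian-Design Linear Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The minimum description length (MDL) criterion of Li, Yao, Craiu and Zou accounts for dependence in a linear mixed effects model by inserting the maximum likelihood (ML) estimate of the random effects covariance. We determine how many fixed effects this device tolerates. The covariates are independent standard normal, the clusters have fixed size $m$ and a common design for $q\le m/2$ random effects, and there are $p$ fixed effects and $N$ observations with $p/N\to\alpha\in(0,1-q/m)$. We find the limit of the criterion and three thresholds that do not depend on $m$ or $q$. The description is asymptotically shorter than its counterpart for independent data, at all signal strengths and all nonzero covariances, if and only if $\alpha\le 1-1/\sqrt2$. The ML estimate of the fixed effects beats ordinary least squares at all nonzero covariances if and only if $\alpha\le1/3$. When random effects are absent, their estimated covariance tends to zero if and only if $\alpha\le1/2$. Restricting the covariance to a closed cone raises none of these thresholds. In nested selection the criterion is consistent for a fixed, nonzero, finite-dimensional model. At every $\alpha$, however, it can miss a covariate that is found both by knowing the dependence and by ignoring it.

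*Key words and phrases:* Generalized least squares, linear mixed effects, maximum likelihood, minimum description length, phase transition, random design.

## 1. Introduction

A model for the dependence among repeated measurements is expected to describe the data more briefly, and to estimate regression coefficients more precisely, than a model that ignores it. In practice the dependence is estimated from the residuals of the regression under consideration, and these residuals become distorted as covariates are added. It is then not clear that anything is gained.

Li et al. (2014) extended the gMDL criterion of Hansen and Yu (2001) to linear mixed effects (LME) models. Their criterion, $l$MDL, uses the ML estimate of the random effects covariance $D$, refitted for every candidate model. For known $D$, they expanded its data-adaptive penalty under the random design of Breiman and Freedman (1983), allowing $1\le p\le n/2$ covariates with $n$ clusters. They left the case of estimated $D$ open, and identified this range of $p$ as the difficulty. Other criteria for LME models are reviewed by Müller, Scealy and Welsh (2013).

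It has been known since Neyman and Scott (1948) that many mean parameters can make ML variance estimates inconsistent. Jiang (1996) proved consistency of restricted ML (REML) without bounding $p$, and characterized consistency of ML in balanced analysis of variance models. Chang, Huang and Ing (2021) studied ML in growing models whose number of clusters may stay fixed. These results do not say when a biased covariance estimate is still worth using. The likelihood can also have several local maxima (Gross, Drton and Petrović (2012)), so solving limiting score equations does not by itself identify the estimator.

Among efficiency comparisons, Taylor (1980) treated feasible generalized least squares with analysis of variance estimates in the one-way model, and Wiens (2024) gave a minimax argument for ignoring dependence that may be misspecified. Closest in spirit is the work on independent data with proportionally many covariates. El Karoui et al. (2013) and Bean et al. (2013) found that least squares can overtake ML under double exponential errors, and Sur and Candès (2019) computed the bias of logistic ML.

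We work in the random design of Li et al. (2014), with a common random effects design of rank at most half the cluster size. The errors are normal and the covariance model is correct. We identify the limit of the global ML estimate and of $l$MDL, uniformly in $p$. The selection consistency claimed for $l$MDL turns out to hold for a fixed nonzero finite-dimensional model, but the expansion of the penalty does not extend to estimated $D$. Our main contribution is to locate exactly where estimating the dependence stops being reliably better than ignoring it. This happens at $p/N=1-1/\sqrt2$ for description length and at $p/N=1/3$ for estimation. Past $p/N=1/2$, ML finds random effects in independent data. We are not aware of earlier results giving these thresholds.

Section 2 sets out the model and the criteria, and Section 3 states the results. Section 4 evaluates them for random intercepts, and Section 5 concludes. Proofs are in the Appendix.

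## 2. MDL Criteria under a Random Design

### 2.1. The model and the criteria

For $i=1,\dots,n$, let
$$y_i=\sum_{j\ge1}X_{ij}\beta_j+Zb_i+\varepsilon_i\in\mathbb R^m,$$
where $X_{ij}\sim N(0,I_m)$, $b_i\sim N(0,D)$ and $\varepsilon_i\sim N(0,\sigma^2I_m)$ are all independent. The $m\times q$ matrix $Z$ has rank $q\ge1$, and throughout
$$\kappa=q/m\le1/2,\qquad N=nm.$$
The quantities $m$, $Z$, $D$ and $\sigma^2>0$ are fixed as $n\to\infty$. The sequence $\beta$ may depend on $n$, with $\sum_j\beta_j^2$ bounded.

Model $p$ uses the first $p$ covariates, stacked in the $N\times p$ matrix $X$. Put
$$s_p=\sum_{j\le p}\beta_j^2,\qquad \sigma_p^2=\sum_{j>p}\beta_j^2,\qquad \Sigma=\sigma^2I+ZDZ^\top,\qquad \Sigma_p=\Sigma+\sigma_p^2I.$$
The omitted covariates act as additional independent noise. Thus model $p$ is a correctly specified LME model with signal $s_p$ and error covariance $\Sigma_p$.

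For an $m\times m$ matrix $A$, write $\tilde A=I_n\otimes A$. Given a positive definite $W$, let $\hat\beta_W$ minimize $(y-Xu)^\top\tilde W^{-1}(y-Xu)$ over $u$, and let $RSS_W$ be the minimum. Define
$$TSS_W=y^\top\tilde W^{-1}y,\qquad F_W=\frac{(N-p)(TSS_W-RSS_W)}{p\,RSS_W}.$$
Up to a multiple of $\log n$ that is common to all $p$, the description length (2.2) of Li et al. (2014) is
$$
\mathrm{DL}_p(W)=
\begin{cases}
\frac12\Big\{n\log|W|+N\log\frac{N\cdot RSS_W}{N-p}+p\log F_W+\log n\Big\},&F_W>1,\\[4pt]
\frac12\big\{n\log|W|+N\log TSS_W\big\},&\text{otherwise.}
\end{cases}
$$
The ML estimate $\widehat W_p$ is any global minimizer of
$$\ell_p(W)=n\log|W|+N\log RSS_W\quad\text{over}\quad\mathcal W=\{I+ZD^*Z^\top:D^*\in\mathcal D\}.$$
Unless stated otherwise, $\mathcal D$ consists of all positive semidefinite matrices, so the covariance is unstructured. We compare three criteria:

- $l$MDL, which is $\mathrm{DL}_p(\widehat W_p)$;
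- $l\mathrm{MDL}_D$, which is $\mathrm{DL}_p(W_0)$ with the true $W_0=\Sigma/\sigma^2$;
- gMDL, which is $\mathrm{DL}_p(I)$ and ignores the dependence.

If $p\ge n(m-q)$, the components of the $y_i$ orthogonal to $Z$ can be fitted exactly and the likelihood is unbounded. We therefore fix $\bar\alpha<1-\kappa$ and take $p\le\bar\alpha N$. By the *proportional regime* we mean that
$$p/N\to\alpha\in(0,1-\kappa),\qquad \sigma_p^2=0,\qquad s_p=s\ \text{ for a fixed } s\ge0.$$

### 2.2. The limiting criteria

Write $\langle A\rangle=\mathrm{tr}(A)/m$ for a matrix and $\langle u\rangle$ for the average of a vector. For $0\le\alpha<1$, define $\tau\ge0$ and $H$ by
$$H=\tau(W+\tau I)^{-1},\qquad\langle H\rangle=\alpha.$$
The matrix $H$ is the limiting leverage of a cluster. Put
$$R(W)=\langle\Sigma(W+\tau I)^{-1}\rangle,\qquad T(W)=\langle(\Sigma+sI)W^{-1}\rangle,\qquad \rho(W)=\frac{\langle\Sigma H^2\rangle}{\langle H(I-H)\rangle},$$
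the last for $\alpha>0$. The limiting likelihood criterion and description length are
$$\Phi(W)=\langle\log W\rangle+\log R(W),\qquad L(W)=\langle\log W\rangle+G_\alpha\{R(W),T(W)\},$$
where
$$
G_\alpha(R,T)=\begin{cases}(1-\alpha)\log\frac R{1-\alpha}+\alpha\log\frac{T-R}\alpha,&R<(1-\alpha)T,\\ \log T,&\text{otherwise,}\end{cases}\tag{2.1}
$$
and $G_0=\log R$. The function $G$ is jointly continuous on $0\le\alpha<1$, $0<R\le T$, and is nondecreasing in $T$. By concavity of the logarithm, it is never smaller than the first expression in (2.1).

When these functions are attached to model $p$, they are evaluated at $(\alpha,\Sigma,s)=(p/N,\Sigma_p,s_p)$.

## 3. Theoretical Results

Let $\lambda_1\ge\dots\ge\lambda_q\ge\lambda_{q+1}=\dots=\lambda_m$ be the eigenvalues of $\Sigma$, in an orthonormal eigenbasis whose first $q$ vectors span the columns of $Z$.

**Theorem 1.** *For $0\le\alpha<1-\kappa$, $\Phi$ has a unique minimizer $W_*$ on $\mathcal W$. If $\alpha=0$, then $W_*=\Sigma/\lambda_m$. If $\alpha>0$, then $W_*$ is diagonal in the above basis, with entries $w_k=h_m(1-h_k)/\{h_k(1-h_m)\}$. Here $h\in(0,1)^m$ is the unique vector such that $h_1,\dots,h_q\le1/2$, $h_{q+1}=\dots=h_m$, $\langle h\rangle=\alpha$ and, for some constant $\rho$,*
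$$(\lambda_k+\rho)\,h_k(1-h_k)=\langle\lambda h\rangle,\qquad k=1,\dots,m.\tag{3.1}$$
*Uniformly over $1\le p\le\bar\alpha N$,*
$$\widehat W_p=W_*+o_p(1),\qquad \frac{RSS_{\widehat W_p}}N=R(W_*)+o_p(1),\qquad\frac{TSS_{\widehat W_p}}N=T(W_*)+o_p(1),$$
$$\frac2N\mathrm{DL}_p(\widehat W_p)=\log N+L(W_*)+o_p(1).$$

If $p=o(n)$ and $s_p$ is bounded away from zero, it follows that $F_{\widehat W_p}=(N/p)s_p\langle\Sigma_p^{-1}\rangle\{1+o_p(1)\}$. The penalty then has the order found by Li et al. (2014) for known $D$. When $p$ is proportional to $n$, estimation has a first-order effect.

**Theorem 2.** *Consider the proportional regime.*

*(i) Suppose $D=0$. If $\alpha\le1/2$, then $W_*=I$. If $\alpha>1/2$, then*
$$W_*=I+\Big\{\Big(\frac{\alpha-\kappa}{1-\kappa-\alpha}\Big)^2-1\Big\}Z(Z^\top Z)^{-1}Z^\top.$$

*(ii) Suppose $D\ne0$ or $\alpha>1/2$. Then $W_*-W_0$ is positive semidefinite and nonzero. If also $\beta=0$, there are constants $F_0>1$ and $\Delta>0$ such that, in probability,*
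$$F_{\widehat W_p}\to F_0,\qquad \frac2N\{\mathrm{DL}_p(\widehat W_p)-\mathrm{DL}_p(W_0)\}\to\Delta.$$

Theorem 2 of Li et al. (2014) approximates $F_{W_0}$ by $1+(N/p)(c_0\sigma_0^2-c_p\sigma_p^2)/(c_p\sigma_p^2+\sigma^2)$ for certain constants $c_0,c_p$. At $\beta=0$ this equals one whatever the constants. By part (ii), when $D\ne0$ the approximation cannot be extended to the ML estimate at any positive limit of $p/n$. In that case, estimating $D$ also lengthens the description by an amount of order $n$, whereas the charge for transmitting the estimate is of order $\log n$.

The biased estimate may nevertheless be better than none.

**Theorem 3.** *Consider the proportional regime with any $D\neq0$ and any $s\ge0$. Each statement below holds with probability tending to one, for some $\delta>0$.*

*(i) If $\alpha\le1-1/\sqrt2$, then $\mathrm{DL}_p(\widehat W_p)\le\mathrm{DL}_p(I)-\delta N$.*

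*(ii) If $\alpha\le1/3$, then $\|\hat\beta_{\widehat W_p}-\beta\|^2\le\|\hat\beta_I-\beta\|^2-\delta$.*

Both constants are best possible, even if the form of $D$ is known up to a single scale factor.

**Theorem 4.** *Consider the proportional regime, and let $\mathcal D$ be any closed cone of positive semidefinite matrices containing some $D_0\ne0$. In (i) and (ii), let $D=\epsilon D_0$ with $\epsilon>0$ fixed and sufficiently small; the inequalities hold with probability tending to one, for some $\delta>0$.*

*(i) If $\alpha>1-1/\sqrt2$ and $s$ is sufficiently large, then $\mathrm{DL}_p(\widehat W_p)\ge\mathrm{DL}_p(I)+\delta N$.*

*(ii) If $\alpha>1/3$, then $\|\hat\beta_{\widehat W_p}-\beta\|^2\ge\|\hat\beta_I-\beta\|^2+\delta$ for every $s$.*

*(iii) If $D=0$, then $\widehat W_p\to I$ in probability if and only if $\alpha\le1/2$.*

Theorem 4 covers unstructured and diagonal covariances. It also covers unbalanced studies that repeat a finite list of designs $Z_1,\dots,Z_K$, each of full column rank $r$. To see this, merge one cluster of each type and take $Z=\mathrm{diag}(Z_1,\dots,Z_K)$ and $\mathcal D=\{I_K\otimes D':D'\succeq0\}$. The condition $\kappa\le1/2$ then says that the average cluster size is at least $2r$.

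Since $n/2\le N/4$, the range $p\le n/2$ lies below all three thresholds. Selection, however, depends on differences of description lengths, and the cost $\Delta$ falls on large models only. We return to the unstructured covariance.

**Theorem 5.** *(i) Let $\beta\ne0$ be fixed, with last nonzero coordinate $p_0$. The minimizer of $l$MDL over $1\le p\le\bar\alpha N$ is $p_0$ with probability tending to one.*

*(ii) Let $p_n/N\to\alpha\in(0,1-\kappa)$, let $\beta_{p_n}^2=s>0$ be fixed, and let the other coefficients vanish. Minimize over $1\le p\le p_n$. For every $s$, both $l\mathrm{MDL}_D$ and gMDL select $p_n$ with probability tending to one. The same holds for $l$MDL if $D=0$ and $\alpha\le1/2$. In all other cases, $l$MDL selects $p_n$ with probability tending to zero whenever $\langle\log(I+s\Sigma^{-1})\rangle<\Delta$, with $\Delta$ as in Theorem 2.*

## 4. Numerical Illustration

The values in this section are evaluated from the limiting formulas, not simulated. We take a random intercept, $Z=(1,\dots,1)^\top$.

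First let $m=2$, $p=n/2$, $\sigma^2=3.1$ and $D=1.35$, so that $\alpha=1/4$ and $\lambda=(5.8,3.1)$. Equation (3.1) is solved by $h=(1/6,1/3)$ and $\rho=1.4$. The intraclass correlation is $0.303$, while its estimate converges to $3/7\approx0.429$. Further, $F_0=1.065$ and $\Delta\approx0.0101$. Since $0.04\langle\Sigma^{-1}\rangle<0.01$, a single coefficient $\beta_{n/2}=0.2$ is missed by $l$MDL and found by the other two criteria, with probability tending to one.

Table 1 shows the transition at $\alpha=1/2$ when there is no dependence at all.

Table 1. Limits for clusters of size 4 when $D=0$.

| $\alpha$ | $\le0.50$ | 0.55 | 0.60 | 0.65 | 0.70 |
|---|---|---|---|---|---|
| Estimated intraclass correlation | 0 | 0.238 | 0.526 | 0.789 | 0.952 |
| Squared error of ML relative to least squares | 1 | 1.057 | 1.238 | 1.649 | 2.905 |

## 5. Conclusion

In the design studied here, inserting the ML covariance into the MDL criterion is a uniform asymptotic improvement on ignoring dependence only while the number of covariates is at most about 29% of the number of observations. For estimation the limit is one third. Selection among large models can suffer at any positive ratio.

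The proofs use covariates that are normal and independent across observations, so cluster-level covariates are not covered. The lower bounds allow structured covariances and periodic imbalance, but we have proved Theorem 3 only for an unstructured covariance with a common $Z$. The case $q>m/2$, where the unstructured likelihood becomes unbounded before $p$ reaches $N/2$, is not treated. Li et al. (2014) preferred ML to REML in simulations with at most 13 covariates. Our results, together with those of Jiang (1996), suggest reconsidering that choice for large candidate models.

## Appendix: Derivations and Technical Proofs

### A.1. Derivations of the limiting formulas

We use three standard concentration results.

- The singular values of an $N\times p$ standard normal matrix lie within $\sqrt p+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek (2001)).
- A positive semidefinite quadratic form of bounded operator norm in $N$ standard normal variables deviates from its mean by $\epsilon N$ with probability $O(e^{-cN})$ (Laurent and Massart (2000)).
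- The same bound holds for a function of at most $N$ independent arguments that changes by a bounded amount when one argument is replaced (McDiarmid (1989)).

The leave-one-out step below is the usual one for weighted Wishart matrices; see, for example, El Karoui et al. (2013).

**Lemma 1.** *Let $\mathcal K$ be a compact set of positive definite matrices.*

*(a) Uniformly over $W\in\mathcal K$ and $1\le p\le\bar\alpha N$, the differences $RSS_W/N-R(W)$, $TSS_W/N-T(W)$ and $2\mathrm{DL}_p(W)/N-\log N-L(W)$ are $o_p(1)$.*

*(b) In the proportional regime, $\|\hat\beta_W-\beta\|^2=\rho(W)+o_p(1)$ uniformly over $\mathcal K$.*

*(c) For any closed cone $\mathcal D$, the minimizers of $\Phi$ for all $p\le\bar\alpha N$ exist and lie in one compact set. With probability tending to one, the same is true of the minimizers of $\ell_p$.*

**Proof.** (a) Let $\Gamma=X^\top\tilde W^{-1}X$ and $t=\mathrm{tr}\,\Gamma^{-1}$, and let $P$ be the projection onto the columns of $\tilde W^{-1/2}X$. Rotating every cluster, we may take $\tilde W$ diagonal, with entries $w_a$. Changing the sign of a row $x_a^\top$ of $X$ shows that $EP$ is diagonal. By the Sherman–Morrison formula,
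$$P_{aa}=\frac{t_a}{w_a+t_a},\qquad t_a=x_a^\top\Gamma_a^{-1}x_a,\qquad\Gamma_a=\Gamma-x_ax_a^\top/w_a.$$
Except with exponentially small probability, the eigenvalues of $\Gamma/N$ and $\Gamma_a/N$ are bounded away from zero and infinity. Given such a $\Gamma_a$, the variable $t_a$ has mean $\mathrm{tr}\,\Gamma_a^{-1}$ and variance $2\,\mathrm{tr}\,\Gamma_a^{-2}=O(1/N)$. Also $0\le\mathrm{tr}\,\Gamma_a^{-1}-t\le\|\Gamma_a^{-1}\|$. Hence $E|P_{aa}-t/(w_a+t)|\to0$, uniformly in $a$ and $p$.

Averaging over $a$ and using $\mathrm{tr}\,P=p$ gives $E|\langle t(W+tI)^{-1}\rangle-p/N|\to0$. Thus, along any sequence $p\le\bar\alpha N$,
$$t-\tau\to0\ \text{ in probability},\qquad\|EP-\tilde H\|\to0.\tag{A.1}$$

Let $e\sim N(0,\tilde\Sigma_p)$ be the error of model $p$, which is independent of $X$. Then $RSS_W=e^\top\tilde W^{-1/2}(I-P)\tilde W^{-1/2}e$, and (A.1) gives $E(RSS_W)/N-R(W)\to0$ uniformly in $p$. Replacing one column of $X$ changes $P$ by a difference of two rank-one projections, so it changes $E(RSS_W\mid X)$ by a bounded amount. The concentration results now give
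$$\Pr\{|RSS_W/N-R(W)|>\epsilon\}=O(e^{-cN}).$$
The same holds for $TSS_W$ and $T(W)$, since the $y_i$ are independent $N(0,\Sigma_p+s_pI)$.

Take a union bound over $p$ and over a finite net in $\mathcal K$. This suffices because $e^{-\epsilon}W\preceq W'\preceq e^{\epsilon}W$ implies $|\log RSS_W-\log RSS_{W'}|\le\epsilon$, and likewise for $TSS$. The claim for $\mathrm{DL}_p$ follows from the continuity of $G$.

(b) Put $A=W^{-1}\Sigma W^{-1}$ and $\Omega_u=W^{-1}+uA$. Then $E(\|\hat\beta_W-\beta\|^2\mid X)$ is minus the derivative at $u=0$ of the convex function $u\mapsto\mathrm{tr}(X^\top\tilde\Omega_uX)^{-1}$. By (A.1), for each $u$ near zero this function converges in probability to the solution $\tau(u)$ of $\langle(I+\tau\Omega_u)^{-1}\rangle=1-\alpha$. By convexity the derivatives converge too, and implicit differentiation gives $-\tau'(0)=\rho(W)$.

The conditional variance is $O_p(1/N)$, since the matrix of this quadratic form in $e$ has norm $O_p(1/N)$. Finally, $W\mapsto\Gamma^{-1}X^\top\tilde W^{-1}e$ is bounded and Lipschitz on $\mathcal K$ with $O_p(1)$ constants, which gives uniformity.

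(c) Every $W\in\mathcal W$ satisfies $W\succeq I$ and $W^{-1}\succeq\Pi$, where $\Pi$ projects onto the orthogonal complement of the columns of $Z$. Hence, simultaneously for all $W$,
$$RSS_W\ge\min_u\|\tilde\Pi(y-Xu)\|^2\sim(\sigma^2+\sigma_p^2)\chi^2_{n(m-q)-p}.$$
With probability tending to one this exceeds $cN$ for all $p\le\bar\alpha N$, while $RSS_I\le\|y\|^2\le c'N$. Then $\ell_p(W)\le\ell_p(I)$ bounds $|W|$, and so bounds $W$. For $\Phi$, note that $(1-\kappa)\tau/(1+\tau)\le\alpha$, so $R(W)\ge\sigma^2(1-\kappa)/(1+\tau)\ge\sigma^2(1-\kappa-\alpha)$. The same argument applies. $\square$

**Lemma 2.** *If $\alpha>0$ and $W$ commutes with $\Sigma$, then $L(W)\ge\langle\log\Sigma\rangle$. Equality holds if and only if $s=0$ and $W$ is proportional to $\Sigma$.*

**Proof.** In a common eigenbasis let $h$ and $u$ list the eigenvalues of $H$ and $\Sigma W^{-1}$. Then $R=\langle(1-h)u\rangle$ and $T-R=\langle hu\rangle+s\langle W^{-1}\rangle$. Jensen's inequality, with weights $(1-h)/(1-\alpha)$ and $h/\alpha$, gives
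$$G_\alpha(R,T)\ge\langle(1-h)\log u\rangle+\langle h\log u\rangle=\langle\log u\rangle.$$
Equality requires $s=0$ and constant $u$, and then it does hold. $\square$

The condition $\kappa\le1/2$ enters Theorem 3 mainly through the next lemma.

**Lemma 3.** *Suppose at least half of the coordinates of $u\in\mathbb R^m$ equal $\max_k u_k$. If $\psi$ is odd and differentiable, and $\psi'$ is nondecreasing on $[0,\infty)$, then $\langle\psi(u-\langle u\rangle)\rangle\le0$.*

**Proof.** Put $\delta=\max_k u_k-\langle u\rangle$. The empirical law of $u-\langle u\rangle$ is an equal mixture of a point mass at $\delta$ and the law of a variable $Y\le\delta$ with mean $-\delta$. On $(-\infty,\delta]$, the function $\psi$ lies below its tangent at $-\delta$. Hence $E\psi(Y)\le\psi(-\delta)=-\psi(\delta)$. $\square$

### A.2. Technical proofs of main theorems

Put
$$f(h)=\log\frac{1-h}h,\qquad\phi(h)=-f'(h)=\frac1{h(1-h)},\qquad f''(h)=\frac1{h^2}-\frac1{(1-h)^2}.$$
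For $\alpha>0$ we have $W=\tau(H^{-1}-I)$, and therefore
$$\Phi(W)=\langle f(H)\rangle+\log\langle\Sigma H\rangle.\tag{A.2}$$

**Proof of Theorem 1.** For $\alpha=0$, apply the arithmetic–geometric mean inequality to the eigenvalues of $\Sigma W^{-1}$. Now let $\alpha>0$.

*Every minimizer solves the stated system.* The map $W\mapsto H$ is a bijection from $\mathcal W$ onto the matrices $\mathrm{diag}(H_1,h_mI_{m-q})$ with $0\prec H_1\preceq h_mI$, $h_m<1$ and $\langle H\rangle=\alpha$. A minimizer of (A.2) minimizes $\langle\Sigma H\rangle$ over rotations of $H_1$, so it commutes with $\Sigma$. Work in a common eigenbasis and put $S=\langle\lambda h\rangle$.

The constraints on $h$ are linear, so the Karush–Kuhn–Tucker conditions apply. Write the multiplier of $\langle h\rangle=\alpha$ as $\rho/S$, and put $r_k=(\lambda_k+\rho)/S-\phi(h_k)$. The conditions are that $\sum_{k\le m}r_k=0$ and that $r_k\le0$ for $k\le q$, with equality if $h_k<h_m$. In particular $r_m\ge0$. If $k\le q$ and $h_k=h_m$, then $r_k\ge r_m\ge0$. Thus every $r_k$ vanishes, which is (3.1). It also follows that $h_k=h_m$ implies $\lambda_k=\lambda_m$.

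Suppose $h_k>1/2$ for some $k\le q$. Since $h_k\le h_m$ and $\phi(h_k)\ge\phi(h_m)$, we get $h_k=h_m$. Lower $h_k$ slightly, and raise equally the other coordinates that equal $h_m$ so as to preserve $\langle h\rangle$. This move is feasible and leaves $S$ unchanged. It lowers (A.2), because $f$ is strictly concave on $(1/2,1)$. Hence $h_k\le1/2$ for all $k\le q$.

*The system has only one solution.* With $d_k=\lambda_k-\lambda_m$ and $a=1/S$, it reads
$$\phi(h_k)=\phi(h_m)+ad_k,\quad h_k\le\tfrac12\quad(k\le q),\qquad\langle h\rangle=\alpha,\qquad a\langle\lambda h\rangle=1.\tag{A.3}$$
Let $\bar h=\min(h_m,1-h_m)$. If all $d_k=0$, then $h_k=\bar h$ for $k\le q$, and the only solution is
$$h_m=\alpha\quad(\alpha\le\tfrac12),\qquad h_m=\frac{\alpha-\kappa}{1-2\kappa}\quad(\tfrac12<\alpha<1-\kappa).\tag{A.4}$$

Suppose some $d_k>0$. Put $\gamma_k=f''(h_k)$ and $\gamma=|\gamma_m|=f''(\bar h)$. For $k\le q$ we have $h_k\le\bar h$ and $\gamma_k\ge\gamma$, with strict inequalities exactly when $d_k>0$. For fixed $a$, the first equations in (A.3) determine each $h_k$ from $h_m$, and for $h_m\neq1/2$,
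$$Q:=m\frac{\partial\langle h\rangle}{\partial h_m}=m-q+\gamma_m\sum_{k\le q}\frac1{\gamma_k}\ \ge\ \sum_{k\le q}\Big(1-\frac\gamma{\gamma_k}\Big)>0.$$
Thus $\langle h\rangle$ increases strictly from $0$ to $1-\kappa$ as $h_m$ runs through $(0,1)$. It decreases strictly in $a$. The equation $\langle h\rangle=\alpha$ therefore defines a continuous path $h(a)$ along which $h_m$ increases strictly. The path is smooth except possibly at the one point where $h_m=1/2$.

Differentiating in $a$ gives $\dot h_k=(\gamma_m\dot h_m-d_k)/\gamma_k$ and $\dot h_m=Q^{-1}\sum d_k/\gamma_k$. With sums over the indices having $d_k>0$,
$$-\sum d_k\dot h_k=\sum\frac{d_k^2}{\gamma_k}-\frac{\gamma_m}Q\Big(\sum\frac{d_k}{\gamma_k}\Big)^2\le\sum\frac{d_k^2}{\gamma_k}+\gamma\sum\frac{d_k^2}{\gamma_k(\gamma_k-\gamma)}=\sum\frac{d_k^2}{\gamma_k-\gamma},$$
by the Cauchy–Schwarz inequality and the bound on $Q$. Moreover,
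$$h_k(\gamma_k-\gamma)\ge h_k\Big(\frac1{h_k^2}-\frac1{\bar h^2}\Big)\ge\frac1{h_k}-\frac1{\bar h}\ge\phi(h_k)-\phi(\bar h)=ad_k.$$
Together these give $-a\sum d_k\dot h_k\le\sum d_kh_k$, so $a\langle dh\rangle$ is nondecreasing. Therefore $a\langle\lambda h\rangle=a\lambda_m\alpha+a\langle dh\rangle$ is strictly increasing, and the last equation in (A.3) determines $a$. For $k\le q$, $h_k$ is a function of $\lambda_k$, so $H$ does not depend on the choice of eigenbasis.

*Convergence.* The parameters $(p/N,\Sigma_p,s_p)$ lie in a compact set, on which $\Phi$ is jointly continuous in the parameters and $W$, and has a unique minimizer. With Lemma 1(c), this makes $W_*$ continuous in the parameters and the minimum uniformly well separated. Lemma 1(a) gives the uniform limits. $\square$

**Proof of Theorem 2.** Part (i) is (A.4). For part (ii) we first record some identities that are also needed later. For any $W$ commuting with $\Sigma$, put
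$$\eta=h-\alpha,\qquad x=\frac h{1-h},\qquad z=\frac{1-\alpha}\alpha x,\qquad S=\langle\lambda h\rangle,$$
$$B=\langle z\rangle,\qquad C=\langle1/z\rangle,\qquad J=-\langle\log z\rangle,\qquad\Lambda=\frac{\alpha\langle\lambda\rangle}S,\qquad F_0=\frac{\langle\lambda hz\rangle}S.$$
The eigenvalues of $W^{-1}$ are $x/\tau$, and $R=S/\tau$. Hence the limit of $F_W$ is
$$\frac{(1-\alpha)(T-R)}{\alpha R}=F_0+\frac{sB}S.$$
If this is at least one, then $L(W)=J+\log(S/\alpha)+\alpha\log(F_0+sB/S)$. Subtracting the same formula for $W=I$ gives
$$L(W)-L(I)=J-\log\Lambda+\alpha\log\{(1-\theta)F_0+\theta\Lambda B\},\qquad\theta=\frac s{s+\alpha\langle\lambda\rangle}.\tag{A.5}$$

We have $\langle hz\rangle=B-(1-\alpha)$ and $z-1=\eta/\{\alpha(1-h)\}$. With variances and covariances taken over the $m$ coordinates, these yield
$$(1-\alpha)(B-1)=\mathrm{cov}(h,z)=\alpha\langle(1-h)(z-1)^2\rangle=\frac1\alpha\Big\langle\frac{\eta^2}{1-h}\Big\rangle.\tag{A.6}$$
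Exchanging $(h,\alpha)$ with $(1-h,1-\alpha)$ gives
$$\alpha(C-1)=\frac1{1-\alpha}\Big\langle\frac{\eta^2}h\Big\rangle.\tag{A.7}$$

Now take $W=W_*$, so that $\lambda=S\phi(h)-\rho$ with $\phi(h)=2+x+1/x$. Averaging this equation against $h$ gives $\rho=S\langle x\rangle/\alpha=SB/(1-\alpha)$. Averaging it against $h^2$ then gives $\rho=\rho(W_*)$. Also $\rho(I)=S\Lambda/(1-\alpha)$. Averaging against $1$ and against $hz$ as well, we obtain
$$\frac{\rho(W_*)}{\rho(I)}=\frac B\Lambda,\qquad\Lambda=1+(1-\alpha)(C-1)-\alpha(B-1),\qquad F_0=1+\frac{\alpha\,\mathrm{var}(z)}{1-\alpha}-(B-1)^2.\tag{A.8}$$

Under the hypothesis of (ii), $h$ is not constant, by (3.1) and (A.4). We have $\lambda_kx_k=S(1+x_k)^2-\rho x_k$ and $\rho\le S(1+x_m)$. So whenever $h_k<h_m$,
$$\lambda_mx_m-\lambda_kx_k=(x_m-x_k)\{S(2+x_m+x_k)-\rho\}>0.$$
That is, $w_k=x_m/x_k>\lambda_k/\lambda_m$. If $h_k=h_m$, both ratios equal one. This proves the claim about $W_*-W_0$, and Lemma 2 gives $\Delta=L(W_*)-\langle\log\Sigma\rangle>0$ at $s=0$.

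Finally, $\mathrm{var}(h)<\alpha(1-\alpha)$. By (A.6) and the Cauchy–Schwarz inequality, $(1-\alpha)^2(B-1)^2<\alpha(1-\alpha)\mathrm{var}(z)$. Hence $F_0>1$ by (A.8). $\square$

**Proof of Theorem 3.** By Theorem 1 and Lemma 1, it is enough to compare $W_*$ with $I$ in the limiting formulas. Since $h$ is not constant, $B>1$ and $C>1$. At least half of the coordinates of $h$, and of $\log z$, equal their maximum. Lemma 3, applied with $\psi(u)=u^3$ and $\psi(u)=\sinh u$ respectively, gives
$$\langle\eta^3\rangle\le0,\qquad e^{2J}\le C/B.\tag{A.9}$$
The vectors $\eta^3$ and $\phi(h)=(\lambda+\rho)/S$ are oppositely ordered, strictly so at the pair $(1,m)$. Chebyshev's sum inequality gives $\langle\eta^3\phi(h)\rangle<\langle\eta^3\rangle\langle\phi(h)\rangle\le0$. By (A.6) and (A.7),
$$\alpha(C-1)-(1-\alpha)(B-1)=-\frac{\langle\eta^3\phi(h)\rangle}{\alpha(1-\alpha)}>0.$$
Substituting in (A.8),
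$$\Lambda-1>\frac{1-2\alpha}\alpha(B-1).\tag{A.10}$$
For $\alpha\le1/3$ this gives $\Lambda>B$, which proves (ii).

For (i), the hypothesis says that $2(1-\alpha)^2\ge1$, or equivalently $(1-\alpha)(1-2\alpha)\ge\alpha$. Since $h_m<2\alpha$, (A.6) gives $(1-\alpha)(B-1)\ge\alpha(1-2\alpha)\mathrm{var}(z)$. Hence, by (A.8) and (A.10),
$$F_0-1\le\frac{B-1}{1-2\alpha}\le\frac{1-\alpha}\alpha(B-1)\le(\Lambda-1)+(B-1)\le\Lambda B-1.$$
As $F_0>1$, formula (A.5) applies. With (A.9) it yields, for every $s$,
$$L(W_*)-L(I)\le\tfrac12\log C-(\tfrac12-\alpha)\log B-(1-\alpha)\log\Lambda.\tag{A.11}$$

Fix $B$ and regard the right side as a function of $C$, with $\Lambda$ given by (A.8). On the range where $\Lambda\ge B$ we have $\Lambda\le C$, so the derivative $1/(2C)-(1-\alpha)^2/\Lambda$ is nonpositive. The right side of (A.11) is therefore largest when $\Lambda=B$. At that point, Bernoulli's inequality gives
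$$C=1+\frac{1+\alpha}{1-\alpha}(B-1)<B^{(1+\alpha)/(1-\alpha)}.$$
Consequently
$$L(W_*)-L(I)<-\frac{2(1-\alpha)^2-1}{1-\alpha}\log B\le0.\qquad\square$$

**Proof of Theorem 4.** By Lemma 1, the distance from $\widehat W_p$ to the compact set of minimizers of $\Phi$ tends to zero in probability. It is enough to prove strict inequalities at every minimizer. The minimizers do not depend on $s$. As $s\to\infty$, $L(W)-L(I)$ converges uniformly on compact sets to
$$L_\infty(W)=(1-\alpha)\{\Phi(W)-\Phi(I)\}+\alpha\{\langle\log W\rangle+\log\langle W^{-1}\rangle\}.$$
Also, as $\epsilon\to0$, every limit point of minimizers for $D=\epsilon D_0$ is a minimizer for $D=0$.

*The case $\alpha\le1/2$.* At $D=0$, the matrix $I$ is the unique minimizer over the unstructured class, and hence over any subcone. This proves the "if" part of (iii).

Let $W=I+U$ be a minimizer for $D=\epsilon D_0$, so that $U\to0$ as $\epsilon\to0$, uniformly over minimizers. Put
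$$V=\Sigma/\langle\Sigma\rangle-I=O(\epsilon),\qquad U^\circ=U-\langle U\rangle I,\qquad v=\langle(U^\circ)^2\rangle.$$
Since $U$ is singular, $\|U\|^2=O(v)$. Differentiating the definition of $H$ gives $H=\alpha I-\alpha(1-\alpha)U^\circ+O(v)$. Using $\langle H\rangle=\alpha$ and $\langle V\rangle=0$ in (A.2),
$$\Phi(I+U)-\Phi(I)=(\tfrac12-\alpha)v-(1-\alpha)\langle VU\rangle+O(v^{3/2}+\epsilon v).\tag{A.12}$$
The derivative of $\Phi$ at $I$ in the feasible direction $ZD_0Z^\top$ is negative, so $U\ne0$.

The ray $I+tU$, $t\ge0$, is feasible, so the derivative of $\Phi$ along it vanishes at $t=1$. Since $\Phi$ is analytic, (A.12) may be differentiated along the ray with a remainder of the same order. Therefore
$$(1-\alpha)\langle VU\rangle=(1-2\alpha)v+o(v).$$
Inserting this in (A.12), and using $\langle\log W\rangle+\log\langle W^{-1}\rangle=v/2+o(v)$, we find
$$L_\infty(W)=\{\tfrac12-(1-\alpha)^2\}v+o(v).$$
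The same expansion of $H$ gives
$$\frac{\rho(W)}{\rho(I)}=1+(1-\alpha)\{v-2\langle VU\rangle\}+o(v)=1+(3\alpha-1)v+o(v).$$
As $v>0$, these prove (i) and (ii) for $\alpha\le1/2$.

*The case $\alpha>1/2$.* Take $D=0$. Then $\Phi$ equals $\langle f(H)\rangle$ plus a constant, and $f$ is strictly concave near $\alpha$. So $I$ is not a minimizer, which completes (iii).

For $W\ne I$ in $\mathcal W$, the vector $h$ is not constant. Then $\langle h^2\rangle>\alpha^2$, and so $\rho(W)>\rho(I)$. By (A.5) with $\Lambda=1$, we have $L_\infty(W)=J+\alpha\log B$. Jensen's inequality with weights $h/\alpha$ gives $\alpha\log B\ge\langle h\log\{(1-\alpha)/(1-h)\}\rangle$. Hence
$$L_\infty(W)\ge-\Big\langle\log\frac h\alpha\Big\rangle+\Big\langle(1-h)\log\frac{1-h}{1-\alpha}\Big\rangle>0,$$
each term being positive by Jensen's inequality. By continuity and compactness, both strict inequalities persist at all minimizers for $D=\epsilon D_0$ with small $\epsilon$. $\square$

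**Proof of Theorem 5.** (i) For fixed $p$, the limit $L(W_*)$ is $\langle\log\Sigma_p\rangle$, which excludes $p<p_0$. For any $\epsilon>0$, Theorem 1, Lemma 2 with $s>0$, and continuity in $\alpha$ exclude $\epsilon N\le p\le\bar\alpha N$.

For $p\ge p_0$, Theorem 1 shows that $pF_{\widehat W_p}/N$ stays between two positive constants with probability tending to one. So the first form of $\mathrm{DL}_p$ applies for $p_0\le p\le\epsilon N$ when $\epsilon$ is small. These models share the errors $e_i=Zb_i+\varepsilon_i$. With $W=\widehat W_p$, and with probability tending to one for all such $p$,
$$\ell_{p_0}(\widehat W_{p_0})-\ell_p(W)\le\ell_{p_0}(W)-\ell_p(W)\le N\,\frac{e^\top\tilde W^{-1}X\Gamma^{-1}X^\top\tilde W^{-1}e}{RSS_W}\le c\sum_{j\le p}\zeta_j.$$
Here $\zeta_j=N^{-1}\|\sum_iX_{ij}e_i^\top\|_F^2$, and we used Lemma 1(c) and the singular value bound.

Given $e$, the $\zeta_j$ are nonnegative and i.i.d. with mean $m\|e\|^2/N$. The maximal inequality for sample means gives $\sup_pp^{-1}\sum_{j\le p}\zeta_j=O_p(1)$. Hence for every $\delta>0$ there is an $M$ such that, with probability at least $1-\delta$ for large $n$,
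$$2\{\mathrm{DL}_p(\widehat W_p)-\mathrm{DL}_{p_0}(\widehat W_{p_0})\}\ge p\{\log(N/p)-M\}-p_0\log N,\qquad p_0<p\le\epsilon N.$$
Decrease $\epsilon$ so that $\epsilon\le e^{-M-1}$. The right side is then increasing in $p$, and it is positive at $p_0+1$ for large $N$. This proves (i).

(ii) Models $p<p_n$ have no signal and error covariance $\Sigma+sI$. Model $p_n$ has signal $s$ and error covariance $\Sigma$. We compare the limits in Lemma 1(a) and Theorem 1.

For gMDL the limit is $\log(\langle\Sigma\rangle+s)$ for all $p<p_n$. At $p_n$ it is $\log\langle\Sigma\rangle+\alpha\log\{1+s/(\alpha\langle\Sigma\rangle)\}$, which is strictly smaller.

For $l\mathrm{MDL}_D$ the limit is at least $\langle\log(\Sigma+sI)\rangle$ for $p<p_n$, by Lemma 2. At $p_n$ it is $\langle\log\Sigma\rangle+\alpha\log(1+t_*)$, where $t_*=s\langle\Sigma^{-1}\rangle/\alpha$. Since $\alpha<1-\kappa$, we have $s/\lambda_k<t_*$ for all $k$. As $\log(1+t)/t$ is decreasing, $\langle\log(1+s/\lambda)\rangle>\alpha\log(1+t_*)$, and $p_n$ is selected.

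If $D=0$ and $\alpha\le1/2$, then $l$MDL has the same limits as gMDL, by Theorem 2(i). Otherwise its limit at $p_n$ is at least $\langle\log\Sigma\rangle+\Delta$, because $W_*$ does not depend on $s$ and $L$ is nondecreasing in $s$. Its limit at $p=1$ is $\langle\log(\Sigma+sI)\rangle$, which is strictly smaller under the stated condition. $\square$
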